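\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\Zo}{\mathring{\mathbb Z}}
\newcommand{\bphi}{\boldsymbol\phi}

\begin{document}

\title{Hub variables and the limits of selection\\ in sparse functional ANOVA regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse sum of Sobolev-smooth components, each depending on at most $s$ out of $d$ variables, is observed at $n$ random points. Sharp boundaries for selecting the components are known in the Gaussian white noise model, where components do not interfere with one another. We show that in regression they do interfere, by an amount determined by the degrees of the hypergraph of active components. For every hypergraph with at most $n$ edges, every component and every smoothness $\sigma>0$, we find the smallest selectable norm up to a power of $\log n$. A polynomial-time selector attains it without knowing the hypergraph. For components of the highest order, the result also covers noiseless data.

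The minimax rates of exact and almost full selection follow. They contain new exponents, caused by variables that are shared by many interactions, and the two rates can differ by a power of $n$. When the interference is smaller than the noise by a power of $n$, we prove that the white noise boundary for almost full selection holds in regression with its sharp constant, and we attain it adaptively.

\bigskip
\noindent\textit{Keywords:} functional ANOVA model, random design, sparsity, exact selection, almost full selection, minimax rate

\noindent\textit{2020 MSC:} Primary: 62G08, Secondary: 62G10, 62G20
\end{abstract}

\section{Introduction}

This article concerns the recovery of the sparsity pattern of a multivariate function from a finite sample. The data are
\begin{equation}\label{model}
Y_i=f(X_i)+\tau\xi_i,\qquad i=1,\dots,n,
\end{equation}
where the $X_i$ are uniform on $[0,1]^d$, the $\xi_i$ are standard normal, and all these variables are independent. The noise level $\tau\in[0,1]$ and the dimension $d$ may depend on $n$, with $d\le n^{a_0}$ for a fixed $a_0>0$. The usual idealization of (\ref{model}) is the Gaussian white noise model of intensity $\varepsilon=\tau/\sqrt n$. Its selection boundaries were found by Stepanova and Turcicova \cite{ST1,ST2} and by Zhao, Turcicova and Stepanova \cite{ZTS}. We determine when this idealization gives the right answer, and what the answer is when it does not.

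\subsection{Sparsity conditions}

Fix an integer $s\ge1$. Let $\U_k$ be the family of $k$-element subsets of $\{1,\dots,d\}$, and let $\U=\U_1\cup\dots\cup\U_s$. We assume that
\begin{equation}\label{anova}
f(x)=\sum_{u\in S}f_u(x_u),\qquad S\subseteq\U,\quad |S|\le n,
\end{equation}
where each $f_u$ is nonzero and integrates to zero in each of its variables. The hypergraph $S$ is the \emph{pattern} of $f$, and its members are called \emph{active}. We put $f_u=0$ for $u\notin S$ and $\eta_u=\mathbf 1(u\in S)$. The \emph{degrees} of a possibly empty set $w$ are
\[
D_j(w)=\#\{u\in S\cap\U_j:\ u\supseteq w\},\qquad 1\le j\le s .
\]
A nonempty set of large degree will informally be called a \emph{hub}.

\subsection{Regularity conditions}

Let $\phi_0=1$, $\phi_l(x)=\sqrt2\cos 2\pi lx$ and $\phi_{-l}(x)=\sqrt2\sin2\pi lx$ for $l\geq1$. For $l\in\mathbb Z^d$, let $\phi_l$ be the corresponding tensor product. Write $\Zo_u$ for the set of $l\in\mathbb Z^d$ whose support is exactly $u$. For a fixed $\sigma>0$, each component $f_u$ is assumed to lie in the Sobolev ball used in \cite{ZTS},
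\[
\F_u=\Big\{\sum_{l\in\Zo_u}\theta_l\phi_l:\ \sum_{l\in\Zo_u}(2\pi|l|)^{2\sigma}\theta_l^2\le1\Big\}.
\]
We set $r_0=\frac12(2\pi\sqrt s)^{-\sigma}$, so that $f_u^0=r_0\prod_{i\in u}\phi_1(x_i)$ has norm $r_0$ and belongs to $\frac12\F_u$.

\subsection{Problem statement}

Let $q=(q_1,\dots,q_s)$ consist of integers with $0\le q_j\le\binom dj$ and $\sum_jq_j\le n$, and let $r\in(0,r_0]^s$. The class $\F(q,r)$ consists of the functions (\ref{anova}) with $|S\cap\U_j|\le q_j$ for all $j$, and with $f_u\in\F_u$ and $\|f_u\|_2\ge r_{|u|}$ for all $u\in S$. The minimax Hamming risk for the components of order $k$ is
\[
\mathcal R_k=\inf_{\tilde\eta}\ \sup_{f\in\F(q,r)}\E_f\sum_{v\in\U_k}|\tilde\eta_v-\eta_v| ,
\]
where $\tilde\eta$ runs over all selectors, that is, estimators with entries in $\{0,1\}$. In the terminology of \cite{GJWY}, \emph{exact} selection is possible if $\mathcal R_k\to0$, and \emph{almost full} selection is possible if $\mathcal R_k/q_k\to0$.

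In white noise, different components are observed independently. The additive case was treated in \cite{BS}, and interactions in \cite{ST1,ST2,ZTS}. For $q_k\asymp\binom dk^{1-\beta}$, both types of selection require $r_k$ to be of order $\big(\varepsilon^4\log\binom dk\big)^{\sigma/(4\sigma+k)}$. Only the constants differ. Neither the overlaps between active sets nor the components of other orders play any role.

Asymptotic equivalence transfers white noise results to regression in fixed dimension \cite{Reiss} and in additive models of moderately growing dimension \cite{JMR}. It does not cover (\ref{anova}). Direct results for regression include sharp tests of a single hypothesis \cite{ISa,CD13} and conditions for selecting a small set of relevant variables \cite{CD12}. The closest in method is \cite{CD13}, where a nuisance function is removed by a pilot estimator that is assumed to be consistent in $L_4$. Our main concern is the situation where the nuisance cannot be removed. Sparse interactions are recovered from chosen query points in \cite{TV}. For parametric multilinear models, the sufficient sample sizes obtained in \cite{NN} depend on how the interactions overlap. We know of no earlier minimax result in which hubs change the rate of selection.

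The simplest case of our results is as follows. Let $\tau=\sigma=1$, and let $f$ consist of $q_2\le d$ pairwise interactions. Up to logarithmic factors, the smallest selectable norm is
\[
n^{-1/3}\vee(q_2/n)^{2/3}\quad\text{for disjoint pairs},\qquad
n^{-1/3}\vee(q_2/n)^{7/12}\quad\text{for the worst pattern}.
\]
A star is a worst pattern. The white noise rate $n^{-1/3}$ therefore fails beyond $q_2=n^{3/7}$.

\subsection{Notation}

Limits are taken as $n\to\infty$, and $L=\lceil\log n\rceil$. Positive constants $c,C$ may change from line to line. They depend only on $\sigma,s,a_0$ and, in connection with Theorem \ref{th4}, on the constants in its hypotheses. Inequalities are asserted for all $n$ exceeding such a constant. We write $\|\cdot\|_2$ for the $L_2$ norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the order on symmetric matrices. The cube $[0,1]^d$ is identified with the torus.

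\section{Construction of the selectors}\label{sec:con}

For an integer $N\ge0$, let $\bphi_{u,N}$ be the column vector of the $\phi_l$ with $l\in\Zo_u$ and $|l|_\infty\le N$. Its kernel is
\[
K_{u,N}(x-y)=\bphi_{u,N}(x)^\top\bphi_{u,N}(y)=\sum_{l\in\Zo_u,\ |l|_\infty\le N}e^{2\pi{\rm i}\,l\cdot(x-y)},
\]
and $K_{u,N}(0)=\|K_{u,N}\|_2^2=(2N)^{|u|}$. A \emph{batch} is a group of $n_0=\lfloor n/L^5\rfloor$ observations not used before. The same batches serve all targets $v\in\U$ and all resolutions $N$.

\medskip\noindent\textit{A pilot estimator for each target.}
To decide on $v$, we subtract an estimate of $f$ that is especially precise on the components overlapping $v$. The precision is allocated by a \emph{rank table}. This is a collection of numbers $R(w,u)\ge1$, indexed by $w\subseteq u\in\U$, such that $R(u,u)=1$ and
\begin{equation}\label{table}
\sum_{u\supseteq w}1/R(w,u)\le CL^2\quad\text{for every }w .
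\end{equation}
Given $R$, $v$ and a parameter $\kappa\in(0,1]$, put
\[
N_u=\Big\lfloor\frac12\Big(\frac{\kappa n}{L^9R(u\cap v,u)}\Big)^{1/|u|}\Big\rfloor,\qquad K=\sum_{u\in\U}K_{u,N_u}.
\]
Starting from $\hat f_0=0$ and taking a new batch at each step, define
\begin{equation}\label{pilot}
\hat f_{p+1}(x)=\hat f_p(x)+\frac1{n_0}\sum_{i\in\text{batch}}\big(Y_i-\hat f_p(X_i)\big)K(x-X_i),\qquad \hat f=\hat f_L .
\end{equation}
The vector $\theta=\int f\bphi_{v,N}$ is then estimated from $n'$ further observations by
\begin{equation}\label{coef}
\hat\theta=\int\hat f\bphi_{v,N}+\frac1{n'}\sum_i\big(Y_i-\hat f(X_i)\big)\bphi_{v,N}(X_i).
\end{equation}
\emph{Independent copies} of $\hat\theta$ use the same table but disjoint data, for the pilot as well as for (\ref{coef}). Iterations like (\ref{pilot}) come from randomized approximation theory \cite{WW,Krieg}. The use of independent pilots in the two factors of a product is the double cross-fitting of \cite{NR}.

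\medskip\noindent\textit{Learning the table.}
Initially, $R(w,u)$ is the lexicographic position of $u$ among the sets of size $|u|$ containing $w$. A \emph{round} uses $\kappa=1$ and $n'=n_0$, and has two steps.
\begin{enumerate}
\item For each $v\in\U$ and each $N\in\{1,2,4,\dots\}$ with $N\le n$, compute the median $T_{v,N}$ of $2L^2+1$ independent products $\hat\theta^\top\hat\theta'$. Here $\hat\theta$ and $\hat\theta'$ are independent copies of (\ref{coef}).
\item For each $w$, $j$ and $N$, list the sets $u\in\U_j$ containing $w$ in decreasing order of $T_{u,N}$, breaking ties lexicographically. The new $R(w,u)$ is the best position of $u$ over all $N$.
\end{enumerate}
There are $O(L)$ values of $N$, and each list contributes a harmonic sum of size $O(L)$. Hence (\ref{table}) always holds. We perform $L+1$ rounds, which take $O(L^4)$ batches, or $O(n/L)$ observations.

For $0<\rho\le1$, let $N(\rho)$ be the smallest power of two with $3N^{-\sigma}\le\rho$. Using the statistics of the last round, define
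\begin{equation}\label{sel1}
\hat\eta_v(\rho)=\mathbf 1\big(T_{v,N(\rho)}>N(\rho)^{-2\sigma}\big),
\end{equation}
with $\hat\eta_v(\rho)=0$ if $N(\rho)>n$. This selector needs $\sigma$ and the norm $\rho$ that one wishes to detect. It does not need $S$, $q$ or $\tau$, and its running time is polynomial in $n$.

\medskip\noindent\textit{A selector with the sharp constant.}
Let $\tau=1$ and $d\to\infty$, and fix $k$. For $v\in\U_k$ put
\begin{equation}\label{extremal}
a_n^2(\rho)=\frac{n^2}2\min\Big\{\sum_l\theta_l^4:\ \sum_l\theta_l\phi_l\in\F_v,\ \sum_l\theta_l^2\ge\rho^2\Big\},
\end{equation}
and let $\theta^*(\rho)$ be a minimizer. We use the following results of \cite{IS}, which are also recalled in Section 2 of \cite{ZTS}. As $\rho\to0$,
\begin{equation}\label{known}
a_n(\rho)\sim C(\sigma,k)\,n\rho^{2+k/(2\sigma)},\qquad
(\theta^*_l)^2\le C\rho^{2+k/\sigma},\qquad \theta^*_l=0\ \text{ for }|l|>C\rho^{-1/\sigma}.
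\end{equation}
Set
\[
M=\binom dk,\quad\Lambda=\log M,\quad\omega=\lfloor(\log\Lambda)^{1/4}\rfloor,\quad B=\omega^4,\quad n_1=\Big\lfloor\frac{n(1-1/\omega)}B\Big\rfloor .
\]
For $i=1,\dots,\omega$, let $\beta_i=i/\omega$ and define $r_i^*$ by $a_n(r^*_i)=\sqrt{2\beta_i\Lambda}$. Choose an integer $N_i\asymp(r_i^*)^{-1/\sigma}$ such that $\theta^*(r_i^*)$ is supported on $|l|_\infty\le N_i$. Let $W_i$ be the diagonal matrix with entries proportional to $\theta_l^*(r_i^*)^2$ and $\|W_i\|_F=1$.

Using the last rank table, $\kappa=n^{-1/\omega}$, $n'=n_1$ and $N=N_i$, compute independent copies $\hat\theta_1,\dots,\hat\theta_B$ of (\ref{coef}). The sample suffices because the rounds and pilots use $o(n/\omega)$ observations. Define
\[
T_v^{(i)}(J)=\frac{n_1}{\sqrt2B}\sum_{p\ne p'\in J}\hat\theta_p^\top W_i\hat\theta_{p'},\qquad
\hat S_i=\Big\{v\in\U_k:\ \min_JT_v^{(i)}(J)>\sqrt{2\beta_i\Lambda}+2\Big\},
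\]
where $J$ runs over the subsets of $\{1,\dots,B\}$ of size $B-2\omega^3$. The minimum protects against a few copies with large residuals. Call $i$ \emph{accepted} if $|\hat S_i|\ge M^{1-\beta_i+1/\omega}$, and put
\begin{equation}\label{sel2}
\check\eta_v=\mathbf 1\big(v\in\hat S_i\text{ for some accepted }i\big).
\end{equation}
This selector depends on neither $q$ nor $r$.

\section{Main results}

For $1\le j,k\le s$ and $0\le m\le j\wedge k$, define
\begin{equation}\label{gamma}
\gamma_k(j,m)=
\begin{cases}
\dfrac{4\sigma+2j}{j(4\sigma+k+m)},& 2j\le k+m,\\[2ex]
\dfrac{4\sigma+2j-m}{j(4\sigma+k)},& 2j>k+m,\ \ 4\sigma\ge m,\\[2ex]
\dfrac2{k+m},& 2j>k+m,\ \ 4\sigma<m .
\end{cases}
\end{equation}
Let $t_k^0=\varepsilon^{4/(4\sigma+k)}\vee n^{-1/k}$. The \emph{critical scale} and \emph{critical radius} of $v\in\U_k$ in the pattern $S$ are
\begin{equation}\label{tv}
t_v=t_k^0\vee\max_{w\subseteq v}\ \max_{1\vee|w|\le j\le s}\Big(\frac{D_j(w)}n\Big)^{\gamma_k(j,|w|)},\qquad\rho_v(S)=t_v^\sigma .
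\end{equation}

The two terms of $t_k^0$ correspond to the white noise rate and to a bump that contains no design point. The other terms have the following informal explanation. Take $D$ components of order $j$ that share $m$ variables $x_w$. Let them oscillate on the scale $b$ and vanish unless $x_w$ lies in a given cube of side $b$. They have about $Db^{m-j}$ free coefficients, and about $nb^m$ observations fall in that cube. They cannot be learned if $b^j\le D/n$. They then act as noise concentrated on the cube, where any other component involving $x_w$ can hide.

\begin{theorem}\label{th1}
There is a constant $C$ such that, for every $\tau\in[0,1]$ and every $f$ as in {\rm(\ref{anova})} with $f_u\in\F_u$, the following holds with probability at least $1-e^{-L^2/8}$. For all $v\in\U$ and all $\rho$ with $L^C\rho_v(S)\le\rho\le1$,
\[
\hat\eta_v(\rho)=0\ \text{ if }f_v=0,\qquad\hat\eta_v(\rho)=1\ \text{ if }\|f_v\|_2\ge\rho .
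\]
\end{theorem}

No lower bound on the norms of the other components is assumed. The next theorem shows that $\rho_v(S)$ is the correct radius for each individual pattern, even for a statistician who knows the rest of the pattern.

\begin{theorem}\label{th2}
Let $v\in S\subseteq\U$ with $|S|\le n$. Assume that $\tau=1$, or that $|u|\le|v|$ for all $u\in S$. There are priors $\pi_0$ and $\pi_1$ on functions with patterns $S\setminus\{v\}$ and $S$, respectively, and with components $f_u\in\F_u$, such that:
\begin{enumerate}
\item[\rm(i)] $\|f_u\|_2\ge r_0$ for all $u\in S\setminus\{v\}$, and $\|f_v\|_2\ge L^{-C}\rho_v(S)$ under $\pi_1$;
\item[\rm(ii)] the total variation distance between the two laws of the sample tends to zero, uniformly in $S$, $v$ and $\tau$.
\end{enumerate}
\end{theorem}

We turn to the classes $\F(q,r)$. Fix $k$ with $q_k\ge1$. For $1\le j\le s$ and $0\le m\le k\wedge(j-1)$, put
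\[
D^{\rm ex}_{j,m}=q_j\wedge d^{j-m},\qquad D^{\rm af}_{j,m}=q_j\wedge d^{j-m}\wedge\frac{q_jd^{k-m}}{q_k}.
\]
For $\bullet\in\{{\rm ex},{\rm af}\}$, define
\[
h_k^\bullet=\max_{j,m}\big(D^\bullet_{j,m}/n\big)^{\gamma_k(j,m)},\qquad\rho_k^\bullet=(t_k^0\vee h_k^\bullet)^\sigma .
\]

\begin{theorem}\label{th3}
Assume that $\tau=1$, or that $q_j=0$ for all $j>k$. There is a constant $C$ such that:
\begin{enumerate}
\item[\rm(i)] if $r_k\ge L^C\rho_k^{\rm ex}$ then $\mathcal R_k\to0$, and if $r_k\le L^{-C}\rho_k^{\rm ex}$ then $\liminf\mathcal R_k\ge1/2$;
\item[\rm(ii)] if $r_k\ge L^C\rho_k^{\rm af}$ then $\mathcal R_k/q_k\to0$, and if $r_k\le L^{-C}\rho_k^{\rm af}$ then $\liminf\mathcal R_k/q_k>0$.
\end{enumerate}
Both upper bounds are attained by $\hat\eta(r_k)$.
\end{theorem}

When the white noise term dominates, the boundary can be located exactly.

\begin{theorem}\label{th4}
Let $\tau=1$, $\sigma>k/4$, $d\to\infty$ and $q_k\asymp\binom dk^{1-\beta}$ for a fixed $\beta\in(0,1)$. Assume that, for some $c>0$,
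\begin{equation}\label{star}
h_k^{\rm af}\le n^{-2/(4\sigma+k)-c}.
\end{equation}
\begin{enumerate}
\item[\rm(i)] If $\liminf a_n(r_k)\big/\sqrt{2\log\binom dk}>\sqrt\beta$, then the selector {\rm(\ref{sel2})} satisfies
\[
\sup_{f\in\F(q,r)}\E_f\sum_{v\in\U_k}|\check\eta_v-\eta_v|=o(q_k).
\]
\item[\rm(ii)] If $\limsup a_n(r_k)\big/\sqrt{2\log\binom dk}<\sqrt\beta$, then $\liminf\mathcal R_k/q_k>0$.
\end{enumerate}
\end{theorem}

This is the boundary of \cite{ZTS} with $\varepsilon=n^{-1/2}$. The hypotheses are necessary except in borderline cases. If $\sigma<k/4$, or if $h_k^{\rm af}\ge n^{-2/(4\sigma+k)+c}$, Theorem \ref{th3} shows that the true radius exceeds the white noise radius by a power of $n$. We do not determine the constant in the borderline cases, nor the optimal powers of $L$ in Theorems \ref{th1}--\ref{th3}.

\section{Phase diagrams}

\noindent\textit{Interactions of a single order.}
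Take the basic model of \cite{ZTS}, with $q_k\asymp\binom dk^{1-\beta}$ and $q_j=0$ for $j\ne k$. Let $\tau=1$, $\sigma>k/4$, $d\asymp n^\nu$ and $q_k\asymp n^\alpha$ with $0<\alpha<1$. Put $\alpha_m=\alpha\wedge\nu(k-m)$. Then
\[
\rho_k^{\rm ex}=\rho_k^{\rm af}\asymp n^{-\frac{2\sigma}{4\sigma+k}}\vee\max_{0\le m<k}n^{-(1-\alpha_m)\frac{\sigma(4\sigma+2k-m)}{k(4\sigma+k)}}.
\]
The white noise boundary for almost full selection holds with its constant if
\[
\alpha_m<\frac{4\sigma-m}{4\sigma+2k-m}\qquad\text{for all }m=0,\dots,k-1 .
\]
It fails by a power of $n$ if one of these inequalities is strictly reversed.

For $\beta\ge1-1/k$, the largest hub term has $m=k-1$, and the transition occurs at $\alpha=(4\sigma-k+1)/(4\sigma+k+1)$. For $k\ge2$ this is smaller than $2\sigma/(2\sigma+k)$. Thus the boundary already fails in a range where the white noise risk $q_kn^{-2\sigma/(2\sigma+k)}$ of estimating the whole function tends to zero. For the same $\beta$ and noiseless data, the radius is
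\[
n^{-\sigma/k}\vee(q_k/n)^{\frac{\sigma(4\sigma+k+1)}{k(4\sigma+k)}}.
\]

\noindent\textit{A polynomial gap between exact and almost full selection.}
Take the model of Section 5 of \cite{ZTS} with $s=2$, $\tau=\sigma=1$ and $\beta\ge1/2$. Write $q_2\asymp n^\alpha$, so that $q_1\asymp n^{\alpha/2}$. For the main effects, $D^{\rm ex}_{2,1}\asymp n^\alpha$, $D^{\rm af}_{2,1}\asymp n^{\alpha/2}$ and $\gamma_1(2,1)=7/10$. If $3/7<\alpha<1/2$, then
\[
\rho_1^{\rm af}=n^{-2/5},\qquad\rho_1^{\rm ex}\asymp n^{-7(1-\alpha)/10}.
\]
Here Theorem \ref{th4} applies, while exact selection needs signals that are larger by a power of $n$. All the interactions can be attached to one variable in order to hide its main effect, but they must be spread out in order to hide a positive fraction of the main effects.

\section{Proofs of Theorems}

We first record some properties of the critical scale. For $\delta,t\in(0,1]$, let
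\[
\psi_{j,m}(\delta,t)=\delta\max_{0<b\le\delta^{1/j}}b^{2\sigma}(b\vee t)^{-m/2},\qquad
\Psi_v(t)=\max_{w\subseteq v,\ j}\psi_{j,|w|}\big(D_j(w)/n,t\big),
\]
with $\psi_{j,m}(0,t)=0$. The function $\psi_{j,m}$ is nondecreasing in $\delta$ and nonincreasing in $t$. Put $b_*=\delta^{1/j}$. The maximum over $b$ equals $b_*^{2\sigma}t^{-m/2}$ for $t\ge b_*$, and $b_*^{2\sigma-m/2}\vee t^{2\sigma-m/2}$ for $t\le b_*$. The number $\delta^{\gamma_k(j,m)}$ is at least $b_*$ in the first case of (\ref{gamma}) and at most $b_*$ in the other two. Substitution and monotonicity show that
\begin{equation}\label{root}
t=\delta^{\gamma_k(j,m)}\quad\text{is the unique solution of}\quad t^{2\sigma+k/2}=\psi_{j,m}(\delta,t).
\end{equation}
Consequently, for $v\in\U_k$,
\begin{align}
\varepsilon^2\vee\Psi_v(t)&\le t_v^{2\sigma+k/2}&&\text{if }t\ge t_v,\label{above}\\
\varepsilon^2\vee\Psi_v(t)&\ge t^{2\sigma+k/2}&&\text{if }n^{-1/k}<t\le t_v.\label{below}
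\end{align}
By (\ref{gamma}), $\gamma_k(j,m)\ge1/k$ when $j\le k$, and $\gamma_k(j,m)\ge\frac1k\wedge\frac2{4\sigma+k}$ always. Hence, for $0\le D\le n$,
\begin{equation}\label{small}
(D/n)^{\gamma_k(j,m)}\le(D\vee1)^2t_k^0\qquad\text{if }\tau=1\text{ or }j\le k .
\end{equation}

For $v\in\U_k$, $N\geq1$ and an integrable function $h$, define the seminorm
\[
[h]_{v,N}=\Big\|\int h\,\bphi_{v,N}\bphi_{v,N}^\top\Big\|_F .
\]
For a fixed rank table, let $V(x)=\E(f-\hat f)^2(x)$, where $\hat f$ is the pilot for $v$. Given $\hat f$, the estimator (\ref{coef}) is unbiased. Its covariance matrix $\Gamma$ therefore satisfies $n'\Gamma\preceq\int(\tau^2+V)\bphi_{v,N}\bphi_{v,N}^\top$, and so
\begin{equation}\label{cov}
n'\|\Gamma\|_F\le\tau^2(2N)^{k/2}+[V]_{v,N}.
\end{equation}

Let $\bar t_j(w)$ be the maximum of $t_u$ over all $u\in\U_j$ containing $w$, active or not. For $A\ge1$, call a rank table \emph{$A$-accurate} if, for all $u\in S$ and $w\subsetneq u$,
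\[
R(w,u)\le D_{|u|}(w)\qquad\text{or}\qquad\|f_u\|_2\le\big(A\bar t_{|u|}(w)\big)^\sigma .
\]
Both upper bounds rest on the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem1}
If the table is $A$-accurate, then for all $v\in\U_k$, $1\le N\le n$ and $\kappa\in(0,1]$,
\[
[V]_{v,N}\le CnN^{k/2}\Big\{L^{2+18\sigma}(A/\kappa)^{2\sigma}\Big(\Psi_v(1/N)+\varepsilon^2n^{-1/(4\sigma+s)}\Big)+\kappa\varepsilon^2+L^{-L/2}\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th1}]
Consider a round that starts from an $A$-accurate table, and condition on that table. Put $\vartheta=4\sigma/(4\sigma+1)$ and $A^*=L^{16}A^\vartheta$. Call a dyadic $N$ \emph{admissible} for $v$ if $Nt_v\le1/A^*$. Since $t_v\ge1/n$, an admissible $N$ is at most $n$. For such $N$, relations (\ref{above}), (\ref{cov}) and Lemma \ref{lem1} give
\[
\|\Gamma\|_F\le CL^{7+18\sigma}A^{2\sigma}(Nt_v)^{2\sigma+k/2}N^{-2\sigma}\le N^{-2\sigma}/8,
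\]
because $(Nt_v)^{2\sigma+k/2}\le(A^*)^{-2\sigma-1/2}=L^{-32\sigma-8}A^{-2\sigma}$.

The product $\hat\theta^\top\hat\theta'$ has mean $|\theta|^2$ and variance
\[
\|\Gamma\|_F^2+2\theta^\top\Gamma\theta\le\tfrac14\big(|\theta|^2/2+8\|\Gamma\|_F\big)^2 .
\]
Apply Chebyshev's inequality to each product and Hoeffding's inequality to the median. With probability at least $1-e^{-L^2/4}$,
\[
\big|T_{v,N}-|\theta|^2\big|\le|\theta|^2/2+N^{-2\sigma}.
\]
Also $|\theta|^2\ge\|f_v\|_2^2-N^{-2\sigma}$. Outside an event of probability at most $CL|\U|e^{-L^2/4}$, we thus have, for all $v$ and all admissible $N$,
\begin{equation}\label{separate}
T_{v,N}\le N^{-2\sigma}\ \text{ if }f_v=0,\qquad T_{v,N}>N^{-2\sigma}\ \text{ if }\|f_v\|_2\ge3N^{-\sigma}.
\end{equation}

We claim that (\ref{separate}) makes the new table $LA^*$-accurate. Let $u\in S\cap\U_j$ and $w\subsetneq u$. If $A^*\bar t_j(w)>1$, the claim follows from $\|f_u\|_2\le1$. Otherwise let $N$ be the largest power of two with $N\bar t_j(w)\le1/A^*$. It is admissible for every $j$-set containing $w$. If $\|f_u\|_2\ge3N^{-\sigma}$, then $u$ precedes every inactive set in the list for $(w,j,N)$, so $R(w,u)\le D_j(w)$. If not, then
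\[
\|f_u\|_2<3\big(2A^*\bar t_j(w)\big)^\sigma\le\big(LA^*\bar t_j(w)\big)^\sigma .
\]
This proves the claim.

The initial table is $n$-accurate, and each round replaces $A$ by $L^{17}A^\vartheta$. After $L$ or more rounds,
\[
A\le L^{17/(1-\vartheta)}n^{\vartheta^L}\le2L^{17(4\sigma+1)}.
\]
The total probability of failure in the $L+1$ rounds is at most $e^{-L^2/8}$. Finally, $N(\rho)\le2(3/\rho)^{1/\sigma}$. If $\rho\ge L^Ct_v^\sigma$ with $C$ large, then $N(\rho)$ is admissible for $v$ in the last round, and (\ref{separate}) gives the theorem.
\end{proof}

The lower bounds use a construction whose proof is also in the Appendix.

\begin{lemma}\label{lem2}
Let $v\in\U_k$ and $\tau\in[0,1]$. Suppose that either
\begin{enumerate}
\item[\rm(a)] $\CC=\emptyset$ and $t=t_k^0$; or
\item[\rm(b)] $\CC\subseteq\U_j\setminus\{v\}$ consists of $D$ sets containing some $w\subseteq v$, where $L^{s+6}\le D\le n$, and $t=(D/n)^{\gamma_k(j,|w|)}\ge n^{-1/k}$.
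\end{enumerate}
Then there are independent random functions $f_u\in\F_u$, $u\in\CC\cup\{v\}$, with $\|f_u\|_2\ge r_0$ for $u\in\CC$ and $\|f_v\|_2\ge L^{-C}t^\sigma$, such that the laws of the sample under $\sum_{u\in\CC}f_u$ and under $\sum_{u\in\CC}f_u+f_v$ are at total variation distance $o(1)$, uniformly. The law of $(f_u)_{u\in\CC}$ depends on $v$ only through $k$ and $w$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $k=|v|$. If $t_v\le L^{2s+14}t_k^0$, apply Lemma \ref{lem2}(a). Otherwise, by (\ref{small}), the maximum in (\ref{tv}) is attained at a pair $(w,j)$ with $D_j(w)>L^{s+7}$. Let $\CC$ consist of the active $j$-sets other than $v$ that contain $w$. Then $|\CC|\ge D_j(w)/2$, so Lemma \ref{lem2}(b) applies with $t\ge ct_v\ge n^{-1/k}$. In both cases give each remaining $u\in S$ the deterministic component $f_u^0$. This does not change the total variation distance.
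\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
\emph{Upper bounds.} In (\ref{tv}), the terms with $j=|w|$ have $D_j(w)\le1$ and $j\le k$, so they are at most $n^{-1/k}$. The other terms have $D_j(w)\le D^{\rm ex}_{j,|w|}$. Thus $\rho_v(S)\le\rho_k^{\rm ex}$ for all $v\in\U_k$. Theorem \ref{th1} bounds the risk in (i) by $d^ke^{-L^2/8}=o(1)$.

Call $v\in\U_k$ \emph{exceptional} if $D_j(w)>Lq_jd^{k-|w|}/q_k$ for some $w\subseteq v$ and $j>|w|$. We have $\sum_{|w|=m}D_j(w)\le2^sq_j$, and an $m$-set lies in at most $d^{k-m}$ members of $\U_k$. Hence
\begin{equation}\label{exc}
\#\{v\in\U_k:\ v\text{ is exceptional}\}\le Cq_k/L .
\end{equation}
For any other $v$ we have $D_j(w)\le LD^{\rm af}_{j,|w|}$ whenever $w\subseteq v$ and $j>|w|$, so $\rho_v(S)\le L^C\rho_k^{\rm af}$. Theorem \ref{th1} bounds the risk in (ii) by $Cq_k/L+o(1)$.

\emph{Lower bounds.} Put $q'=1$ in case (i), and $q'=\lceil cq_k\rceil$ with a small $c$ in case (ii). We choose $q'$ \emph{candidates} in $\U_k$. If $h_k^\bullet\le L^{2s+14}t_k^0$, choose them arbitrarily and use Lemma \ref{lem2}(a).

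Otherwise, by (\ref{small}), $h_k^\bullet$ is attained at $(j,m)$ with $D^\bullet_{j,m}>L^{s+7}$. In particular $d$ is large. Take disjoint sets $I_1,I_2,I_3$ of $d'=\lfloor d/3\rfloor$ variables. Choose $H=\lceil q'/\binom{d'}{k-m}\rceil$ distinct $m$-subsets $w$ of $I_1$, which is possible when $c$ is small. Choose $q'$ candidates of the form $w\cup z$, where $w$ is one of these subsets and $z\subseteq I_2$.

To each chosen $w$ attach a family $\CC_w$ of $\lfloor c'D^\bullet_{j,m}\rfloor$ sets $w\cup z'\in\U_j$ with $z'\subseteq I_3$. Since $j>m$, these families contain no candidate, and they are mutually disjoint. In case (i), $H=1$. In case (ii), $H\le C(1+q_k/d^{k-m})$. In both cases $HD^\bullet_{j,m}\le Cq_j$, so the families contain at most $q_j/2$ sets in total when $c'$ is small. Thus the sparsity constraints hold, also when $j=k$. Lemma \ref{lem2}(b) applies to each candidate and its family with $t\ge ch_k^\bullet$.

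Draw all these components independently as in Lemma \ref{lem2}, and retain each candidate independently with probability $1/2$. If $r_k\le L^{-C}\rho_k^\bullet$ with $C$ large, this prior is supported on $\F(q,r)$. For a candidate $v$, reveal and subtract all components except $f_v$ and those of its family. What remains is the testing problem of Lemma \ref{lem2}. Any selector therefore errs at $v$ with probability at least $1/2-o(1)$, and $\mathcal R_k\ge(1/2-o(1))q'$.
\end{proof}

The next proof uses a tail bound for Gaussian chaos \cite[Example 2.12]{BLM}.

\begin{fact}\label{fact1}
If $Z$ is a standard normal vector and $G$ is a symmetric matrix with zero diagonal, then $\PP(Z^\top GZ>2\|G\|_F\sqrt y+2\|G\|y)\le e^{-y}$ for all $y>0$.
\end{fact}

\begin{proof}[Proof of Theorem \ref{th4}]
(i) By the proof of Theorem \ref{th1}, the last table is $L^C$-accurate outside an event that contributes $o(1)$ to the risk. We condition on such a table. By (\ref{exc}), errors at exceptional sets contribute $o(q_k)$.

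Fix $i$, and write $N=N_i$ and $W=W_i$. By (\ref{known}), uniformly in $i$,
\[
N=n^{2/(4\sigma+k)+o(1)},\qquad\|W\|\le CN^{-k/2},\qquad N^k\le n^{1-c},
\]
where the last bound uses $\sigma>k/4$. Let $v$ be nonexceptional. By (\ref{star}) and $\sigma>k/4$, each term $(D_j(w)/n)^{\gamma_k(j,|w|)}$ in (\ref{tv}) is at most $n^{-2/(4\sigma+k)-c}$ for some $c>0$. By (\ref{root}) and monotonicity, $\Psi_v(1/N)\le n^{-1-c}$. Since $\kappa=n^{-1/\omega}=n^{-o(1)}$, Lemma \ref{lem1} and (\ref{cov}) yield
\begin{equation}\label{sharpV}
[V]_{v,N}\le C\kappa N^{k/2},\qquad n_1\|W\|\,\|\Gamma\|_F\le C .
\end{equation}
Note also that the number of sets $J$ is at most $B^{2\omega^3}=\Lambda^{o(1)}$.

\emph{Step 1: joint tails at inactive sets.} We show that, for $g\le4\omega$ distinct inactive nonexceptional sets $v_1,\dots,v_g$,
\begin{equation}\label{joint}
\PP(v_1,\dots,v_g\in\hat S_i)\le(\Lambda M^{-\beta_i})^g .
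\end{equation}
Stack their vectors $\bphi_{v,N}$ into one vector $\bphi$, so that $|\bphi|^2=g(2N)^k$. For the $p$th copy, let $\hat\Sigma$ be the average of $\bphi\bphi^\top$ over the $n_1$ design points in (\ref{coef}). Given these points, $n_1^{-1/2}\sum\xi\,\bphi(X)$ is $N(0,\hat\Sigma)$. On an enlarged probability space it equals $\hat\Sigma^{1/2}Z_p$, where $Z_p$ is standard normal and independent of the design. As in \cite{JMR}, we use
\[
\E(\hat\Sigma^{1/2}-I)^2\preceq\E(\hat\Sigma-I)^2\preceq g(2N)^kn_1^{-1}I\preceq\kappa I .
\]
The remaining part of $\sqrt{n_1}\hat\theta_p$ is centered, with covariance at most $\int V\bphi_{v,N}\bphi_{v,N}^\top$. By (\ref{sharpV}), for each $v\in\{v_1,\dots,v_g\}$,
\[
\sqrt{n_1}\,\hat\theta_p=Z_{p,v}+\Delta_{p,v},\qquad\|\E\Delta_{p,v}\Delta_{p,v}^\top\|_F\le C\kappa N^{k/2}.
\]
Here the $Z_{p,v}$ are independent standard normal vectors, and quantities with different $p$ are independent.

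For independent random vectors $x$ and $y$,
\[
\E(x^\top Wy)^2\le\|W\|^2\|\E xx^\top\|_F\|\E yy^\top\|_F .
\]
It follows that $n_1\hat\theta_p^\top W\hat\theta_{p'}-Z_{p,v}^\top WZ_{p',v}$ has second moment at most $C\kappa$. Call the pair $\{p,p'\}$ \emph{bad} for $v$ if this difference exceeds $1/B$ in absolute value. Disjoint pairs are independent, so the probability that $v$ has $\omega^3$ disjoint bad pairs is at most
\[
(CB^4\kappa)^{\omega^3}\le n^{-\omega^2/2}.
\]
Otherwise, deleting a maximal collection of disjoint bad pairs shows that some $J$ contains no bad pair. For this $J$,
\[
T_v^{(i)}(J)\le1+T_v^\circ(J),\qquad T_v^\circ(J)=\frac1{\sqrt2B}\sum_{p\ne p'\in J}Z_{p,v}^\top WZ_{p',v}.
\]
The matrix of the form $T_v^\circ(J)$ has Frobenius norm at most $1/\sqrt2$ and operator norm at most $\|W\|=o(1/\Lambda)$. By Fact \ref{fact1}, for each fixed $J$,
\[
\PP\big(T_v^\circ(J)>\sqrt{2\beta_i\Lambda}+1\big)\le M^{-\beta_i}.
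\]
These forms are independent for different $v$. The probability in (\ref{joint}) is therefore at most $gn^{-\omega^2/2}+(\Lambda^{o(1)}M^{-\beta_i})^g$. Since $M^g\le n^{4a_0s\omega}$, this proves (\ref{joint}).

\emph{Step 2: false positives.} Let $F_i$ count the inactive nonexceptional members of $\hat S_i$, and put $\mu_i=\Lambda M^{1-\beta_i}\ge1$. By (\ref{joint}), $\E F_i\le\mu_i$. Since a set of size $4\omega$ has at most $(4\omega)^{4\omega}$ partitions, (\ref{joint}) also gives $\E F_i^{4\omega}\le(4\omega\mu_i)^{4\omega}$.

The indices with $\beta_i\ge\beta+1/(2\omega)$ contribute at most $\omega\Lambda M^{1-\beta-1/(2\omega)}=o(q_k)$ expected false positives. For any other index, the acceptance level is at least $M^{1-\beta+1/(2\omega)}\ge4q_k$, while $|\hat S_i|\le F_i+2q_k$. Acceptance then forces $F_i\ge\frac12M^{1-\beta_i+1/\omega}$. By Markov's inequality, this has probability at most
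\[
(8\omega\Lambda M^{-1/\omega})^{4\omega}\le M^{-2}.
\]
These indices contribute at most $\omega/M$.

\emph{Step 3: false negatives.} Choose $i$ with $\beta+2/\omega\le\beta_i<\beta+3/\omega$. By the hypothesis and (\ref{known}), $r_k\ge(1+\zeta)r_i^*$ for a fixed $\zeta>0$. In the variables $\theta_l^2$, problem (\ref{extremal}) is the projection of the origin onto a convex set. Hence every feasible sequence satisfies $\sum(\theta_l^*)^2\theta_l^2\ge\sum(\theta_l^*)^4$.

Let $v$ be active and nonexceptional. Applying this inequality to $f_v/(1+\zeta)$ gives
\[
\mu:=n\,\theta^\top W\theta/\sqrt2\ge(1+\zeta)^2\sqrt{2\beta_i\Lambda}.
\]
Each $T_v^{(i)}(J)$ has mean $(1-o(1))\mu$. By (\ref{sharpV}), its variance is at most
\[
n_1^2\operatorname{tr}(W\Gamma W\Gamma)+2Bn_1^2\,\theta^\top W\Gamma W\theta\le C(1+\mu).
\]
Chebyshev's inequality and a union bound over $J$ give $\PP(v\notin\hat S_i)\le\Lambda^{-1/2+o(1)}$. Thus $\E|(S\cap\U_k)\setminus\hat S_i|=o(q_k)$. If $i$ is accepted, all of $\hat S_i$ is selected. If it is not, then $|\hat S_i|<M^{1-\beta-1/\omega}=o(q_k)$. This proves (i).

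\medskip
(ii) Choose $\beta'$ with $\limsup a_n^2(r_k)/(2\Lambda)<\beta'<\beta$, and define $r^*$ by $a_n^2(r^*)=2\beta'\Lambda$. By (\ref{known}), $r^*\ge(1+\zeta)r_k$ for a fixed $\zeta>0$. Let each $v\in\U_k$ be active independently with probability $\pi=q_k/(2M)$, and let all other sets be inactive. Give the active components independent coefficient vectors with law $N(0,\Theta)$, where
\[
\Theta=\operatorname{diag}\big(\theta_l^*(r^*)^2\big)/(1+\zeta).
\]
The sums $\sum\theta_l^2/(r^*)^2$ and $\sum(2\pi|l|)^{2\sigma}\theta_l^2$ have means at least and at most $(1+\zeta)^{-1}$, respectively. By (\ref{known}), they are weighted $\chi^2$ sums with weights at most $C(r^*)^{k/\sigma}\le n^{-c}$. By Bernstein's inequality, the prior probability of the complement of $\F(q,r)$ is at most $Me^{-n^c}+e^{-cq_k}=o(1/M)$. So $\mathcal R_k$ is at least the Bayes risk minus $o(1)$.

Reveal and subtract all components except $f_v$. Let $\bphi$ be the vector of basis functions involved in $f_v$, and let $\Phi$ have rows $\bphi(X_i)^\top$. Given the design, we test $N(0,I)$ against $N(0,I+\Phi\Theta\Phi^\top)$. Since $\sigma>k/4$,
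\[
\E\|\Theta^{1/2}(\Phi^\top\Phi-nI)\Theta^{1/2}\|_F^2\le n\E(\bphi^\top\Theta\bphi)^2\le Cn(r^*)^4\to0 .
\]
The eigenvalues $\lambda_p$ of $\Phi\Theta\Phi^\top$ thus satisfy
\[
\Big(\sum\lambda_p^2\Big)^{1/2}\le n\|\Theta\|_F+o_P(1)\le2\sqrt{\beta'\Lambda}+o_P(1).
\]
Under the alternative, the log-likelihood ratio $\mathcal L$ is $\frac12\sum(\lambda_pZ_p^2-\log(1+\lambda_p))$ with independent standard normal $Z_p$. Its conditional mean is at most $\frac14\sum\lambda_p^2$, and its conditional variance is $\frac12\sum\lambda_p^2$. Hence $\mathcal L\le(\beta'+o_P(1))\Lambda$, whereas $\log\frac{1-\pi}\pi=\beta\Lambda+O(1)$. The Bayes test misses an active $v$ with probability tending to one, and $\mathcal R_k\ge(1-o(1))q_k/2$.
\end{proof}

\appendix
\section*{Appendix}

A component that is hidden by one hub cannot be subtracted, and so it might in turn help to hide a component at another hub. The next lemma shows that this never produces more interference than the degrees already account for.

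\begin{lemma}\label{lem3}
Let $w\subseteq v$, $m=|w|<j$ and $\delta=D_j(w)/n>0$. If $0<b\le\delta^{1/j}\vee\bar t_j(w)$, then for all $t\in(0,1]$,
\[
\delta\,b^{2\sigma}(b\vee t)^{-m/2}\le\Psi_v(t)\vee\varepsilon^2n^{-1/(4\sigma+s)}.
\]
\end{lemma}

\begin{proof}
For $b\le\delta^{1/j}$, this follows from the definition of $\Psi_v$. Otherwise $n^{-1/j}\le\delta^{1/j}<b\le t_u\le1$ for some $u\in\U_j$ containing $w$, and the left side is at most
\begin{equation}\label{casc}
b^{2\sigma+j/2}\big\{b^j(b\vee t)^{-m}\big\}^{1/2}.
\end{equation}
Apply (\ref{below}) to $u$. If $b^{2\sigma+j/2}\le\varepsilon^2$, the expression in braces is at most $b\le n^{-2/(4\sigma+s)}$, and we are done. If not, there are $w'\subseteq u$ and $j'$ such that, with $\delta'=D_{j'}(w')/n$ and some $b'\le(\delta')^{1/j'}$,
\[
b^{2\sigma+j/2}\le\delta'(b')^{2\sigma}(b\vee b')^{-|w'|/2}.
\]
Put $w''=w\cap w'$. Then
\[
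b^j(b\vee t)^{-|w|}(b\vee b')^{-|w'|}\le(b'\vee t)^{-|w''|}.
\]
To see this, write the left side as a product over the $j$ elements of $u$. An element outside $w''$ contributes $b$, $b/(b\vee t)$ or $b/(b\vee b')$, each of which is at most one. An element of $w''$ contributes $b/\{(b\vee t)(b\vee b')\}\le1/(b'\vee t)$.

Thus (\ref{casc}) is at most $\psi_{j',|w''|}(\delta',t)$. This is at most $\Psi_v(t)$, because $w''\subseteq v$ and $D_{j'}(w'')\ge D_{j'}(w')$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem1}]
Write $[h]=[h]_{v,N}$. In terms of the complex Fourier coefficients $\hat h$,
\begin{equation}\label{semi}
[h]^2=\iint h(x)h(y)K_{v,N}^2(x-y)\,dx\,dy=\sum_{l,l'}|\hat h(l-l')|^2,
\end{equation}
where $l$ and $l'$ run over the indices of $\bphi_{v,N}$. So $[h]$ depends only on $\E(h(X)\mid X_v)$, and it is monotone in this function when the function is nonnegative. It does not increase when $h$ is convolved with a probability density.

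Suppose that each $g_u$ is a function of $x_u$ that is centered in each variable. Then $\E(g_ug_{u'}\mid X_v)=0$ unless $u\setminus v=u'\setminus v$. At most $2^k$ sets share a value of $u\setminus v$, so
\begin{equation}\label{orth}
\E\Big(\big(\textstyle\sum_ug_u\big)^2\Bigm|X_v\Big)\le2^k\displaystyle\sum_u\E(g_u^2\mid X_v).
\end{equation}

\emph{Step 1: one component.} Let $g\in\F_u$ and $\|g\|_2\le b_0^\sigma$, where $b_0\ge1/n$. Put $m=|u\cap v|$. We claim that
\begin{equation}\label{one}
[g^2]\le CL^2N^{k/2}\max_{0<b\le b_0}b^{2\sigma}(b\vee N^{-1})^{-m/2}.
\end{equation}
For $p\ge0$, let $g^{(p)}$ be the part of $g$ with frequencies $2^{p-1}<|l|_\infty\le2^p$. Then $\|g^{(p)}\|_2\le(b_0\wedge2^{-p})^\sigma$. The Fourier coefficients of $(g^{(p)})^2$ are bounded by $\|g^{(p)}\|_2^2$. In (\ref{semi}), only differences $l-l'$ supported on $u\cap v$ and bounded by $2(2^p\wedge N)$ contribute. Each occurs at most $(2N)^k$ times. Hence
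\[
[(g^{(p)})^2]\le CN^{k/2}(b_0\wedge2^{-p})^{2\sigma}(2^{-p}\vee N^{-1})^{-m/2}.
\]
For positive weights $\pi_p$ with sum one, $g^2\le\sum_p(g^{(p)})^2/\pi_p$. Using monotonicity and optimizing the weights gives $[g^2]^{1/2}\le\sum_p[(g^{(p)})^2]^{1/2}$. Each displayed bound is at most $CN^{k/2}$ times the maximum in (\ref{one}), and the bounds decay geometrically once $2^p\ge n$. This proves (\ref{one}).

\emph{Step 2: the bias.} Let $\Pi$ be the projection with kernel $K$, and write $g=f-\Pi f=\sum_{u\in S}g_u$. Then $g_u\in\F_u$ and $\|g_u\|_2\le\|f_u\|_2\wedge(N_u+1)^{-\sigma}$.

Group the active sets by $w=u\cap v$ and $j=|u|$. A group has at most $n\delta$ members, where $\delta=D_j(w)/n$. Put $\bar b=\delta^{1/j}\vee\bar t_j(w)$ if $|w|<j$, and $\bar b=\delta^{1/j}$ if $|w|=j$. In the latter case $R(w,u)=1=D_j(w)$. By accuracy and the definition of $N_u$, every member of the group satisfies
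\[
\|g_u\|_2\le(2AL^9\bar b/\kappa)^\sigma .
\]
Multiplying $b_0$ by $A'\ge1$ multiplies the maximum in (\ref{one}) by at most $(A')^{2\sigma}$. There are at most $s2^k$ groups. Combine (\ref{orth}) and (\ref{one}) with Lemma \ref{lem3}, or with the definition of $\Psi_v$ when $|w|=j$. This gives
\begin{equation}\label{bias}
[g^2]\le CnN^{k/2}L^{2+18\sigma}(A/\kappa)^{2\sigma}\Big(\Psi_v(1/N)+\varepsilon^2n^{-1/(4\sigma+s)}\Big).
\end{equation}

\emph{Step 3: the iteration.} Let $V_p=\E(f-\hat f_p)^2$. By (\ref{pilot}), $\hat f_{p+1}=\Pi f+\sum_uZ_u$, where $Z_u$ is the part of the update with kernel $K_{u,N_u}$, centered conditionally on $\hat f_p$. Therefore
\[
V_{p+1}=g^2+\E\Big(\sum_uZ_u\Big)^2,\qquad
\E Z_u^2(x)\le\frac1{n_0}\int\big(\tau^2+V_p(y)\big)K_{u,N_u}^2(x-y)\,dy .
\]
Apply (\ref{orth}) to the $Z_u$, take expectations, and use the convolution property. We obtain
\[
[V_{p+1}]\le[g^2]+\lambda\big(\tau^2(2N)^{k/2}+[V_p]\big),\qquad\lambda=\frac{2^k}{n_0}\sum_u(2N_u)^{|u|}.
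\]
By (\ref{table}), $\lambda\le C\kappa L^{-2}\le\kappa/L$. By (\ref{semi}), $[V_0]\le(2N)^k\|f\|_2^2\le(2n)^kn$. After $L$ steps,
\[
[V]\le2[g^2]+C\kappa\tau^2N^{k/2}+L^{-L/2}.
\]
Together with (\ref{bias}) and $\tau^2=n\varepsilon^2$, this proves the lemma.
\end{proof}

The proof of Lemma \ref{lem2} uses Bonami's inequality \cite[Theorem 9.21]{OD} and a bound for Gram matrices \cite[Theorem 5.62]{Ver}.

\begin{fact}\label{fact2}
A multilinear polynomial $Q$ of degree at most $s$ in independent uniform signs satisfies $(\E|Q|^p)^{1/p}\le(p-1)^{s/2}(\E Q^2)^{1/2}$ for $p\ge2$.
\end{fact}

\begin{fact}\label{fact3}
Let $z_1,\dots,z_n$ be independent random vectors in $\mathbb R^P$, $P\ge n$, with $\E z_iz_i^\top=I$ and $|z_i|^2=P$. The matrix $Q=(z_i^\top z_{i'}/P)$ satisfies
\[
\E\|Q-I\|\le C\Big(\log n\cdot\E\max_i\sum_{i'\ne i}Q_{ii'}^2\Big)^{1/2}
\]
with an absolute constant $C$.
\end{fact}

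\begin{proof}[Proof of Lemma \ref{lem2}]
Let $O_N$ be the set of the $2N$ odd integers $l$ with $4N<|l|<6N$. Define independent Gaussian fields
\[
G_{u,N}=(2N)^{-|u|/2}\sum_{l\in O_N^u}\zeta_{u,l}\phi_l,\qquad\zeta_{u,l}\ \text{independent }N(0,1).
\]
The covariance of $G_{u,N}$ is $\prod_{i\in u}\varphi_N(x_i-y_i)$, where $\varphi_N(x)=(2N)^{-1}\sum_{l\in O_N}\cos2\pi lx$. We have $|\varphi_N|\le\varphi_N(0)=1$, $\int\varphi_N^2=1/(2N)$ and $\varphi_N(x+\frac12)=-\varphi_N(x)$.

\emph{Case (b): the prior.} Put $m=|w|$ and $\delta=D/n$. By (\ref{root}), there is $b\le\delta^{1/j}$ with
\begin{equation}\label{balance}
t^{2\sigma+k/2}=\delta\,b^{2\sigma}(b\vee t)^{-m/2}.
\end{equation}
Let $N_b=\lceil L^4/b\rceil$, $N_t=\lceil1/t\rceil$ and $H=N_b\wedge N_t$, so that $H\ge1/(b\vee t)$. The hub variables are localized by
\[
\chi(x)=\prod_{i\in w}\frac1{2H-1}\sum_{|l|<H}e^{2\pi{\rm i}\,lx_i}.
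\]
This real function is nonzero almost everywhere, and $cH^{-m}\le\int\chi^4\le\int\chi^2\le H^{-m}$. Set
\[
f_u=f_u^0+\lambda_b\,\chi\,G_{u,N_b}\quad(u\in\CC),\qquad f_v=\lambda_t\,\chi^2G_{v,N_t},
\]
where $\lambda_b=L^{-1}N_b^{-\sigma}H^{m/2}$ and $\lambda_t=L^{-4\sigma-2}N_t^{-\sigma}H^{m/2}$.

In every coordinate of $u$, the frequencies of $\chi G_{u,N_b}$ have absolute values in $(2N_b,8N_b)$. The same holds for $f_v$ with $N_t$ in place of $N_b$. Thus the spectra lie in $\Zo_u$ and $\Zo_v$, and $\|f_u\|_2\ge r_0$ by orthogonality to $f^0_u$. Each random part has expected squared Sobolev norm at most $CL^{-2}$. By Gaussian concentration, all these norms are at most $1/2$ outside an event of probability at most $Cne^{-cL^2}$.

Next, $\E\|f_v\|_2^2\ge cL^{-8\sigma-4}t^{2\sigma}$. A nonnegative Gaussian quadratic form $U$ with mean one satisfies $\E e^{-LU/2}\le(1+L)^{-1/2}$, and hence $\PP(U\le1/L)\le\sqrt{e/L}$. So all the required constraints hold with probability $1-o(1)$. Conditioning each component on its own constraints preserves independence and changes the priors by $o(1)$ in total variation. It remains to compare the unconditioned priors.

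\emph{Case (b): the family $\CC$ acts as noise.} The field $D^{-1/2}\sum_{u\in\CC}G_{u,N_b}$ has covariance $Q(x-y)$, where
\[
Q(x)=D^{-1}\sum_{u\in\CC}\prod_{i\in u}\varphi_{N_b}(x_i).
\]
The matrix $\mathbf Q=(Q(X_i-X_{i'}))$ has the form of Fact \ref{fact3}, with $P=D(2N_b)^j\ge nL^4$. For a uniform point $X$, $\E Q^2(X)=1/P$.

The values of $\varphi_{N_b}$ at the coordinates of $X$ are independent, symmetric and bounded by one. Conditioning on their absolute values and using Fact \ref{fact2}, we get
\[
(\E|Q(X)|^L)^{1/L}\le L^{s/2}D^{-1/2}\le L^{-3},\qquad\text{so}\qquad\PP(|Q(X)|>L^{-2})\le L^{-L}.
\]
Given $X_i$, the variables $L^4\mathbf Q_{ii'}^2\mathbf 1(|\mathbf Q_{ii'}|\le L^{-2})$, $i'\ne i$, are independent, lie in $[0,1]$, and have means at most $1/n$. The exponential of their sum has expectation at most $e^2$. Therefore
\[
\E\max_i\sum_{i'\ne i}\mathbf Q_{ii'}^2\le L^{-4}(\log n+2)+n^2L^{-L}\le2L^{-3}.
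\]
Fact \ref{fact3} gives $\E\|\mathbf Q-I\|\le C/L$. Hence $\mathbf Q\succeq I/2$ with probability $1-o(1)$.

\emph{Case (b): comparison of the laws.} Adding noise cannot increase the total variation distance, so we may take $\tau=0$. Subtract $\sum_{u\in\CC}f_u^0(X_i)$ from $Y_i$ and divide by $\chi(X_i)$. Given the design, the two laws become $N(0,\Sigma)$ and $N(0,\Sigma+\Sigma')$, where
\[
\Sigma=D\lambda_b^2\mathbf Q,\qquad\Sigma'_{ii'}=\lambda_t^2\chi(X_i)\chi(X_{i'})\prod_{p\in v}\varphi_{N_t}(X_{ip}-X_{i'p}).
\]
Using $2\chi^2(x)\chi^2(y)\le\chi^4(x)+\chi^4(y)$ and $nt^k\ge1$, we find
\begin{equation}\label{frob}
\E\|\Sigma'\|_F^2\le\lambda_t^4H^{-m}\big(n+n^2(2N_t)^{-k}\big)\le2\lambda_t^4H^{-m}n^2t^k .
\end{equation}
Since $\Sigma'\succeq0$, the Kullback--Leibler divergence of the second law from the first is at most $\frac14\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}\|_F^2$. On the event $\mathbf Q\succeq I/2$, it is thus at most $\|\Sigma'\|_F^2/(D\lambda_b^2)^2$. We have $\lambda_t/\lambda_b\le CL^{-1}(t/b)^\sigma$. By (\ref{frob}) and (\ref{balance}),
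\[
\frac{\E\|\Sigma'\|_F^2}{(D\lambda_b^2)^2}\le\frac C{L^4}\cdot\frac{t^{4\sigma+k}(b\vee t)^m}{\delta^2b^{4\sigma}}=\frac C{L^4}.
\]
Pinsker's inequality completes case (b).

\emph{Case (a).} Suppose first that $t=\varepsilon^{4/(4\sigma+k)}\ge n^{-1/k}$. Take $f_v$ as above with $m=0$ and $\chi=1$, and keep the noise. Now $\Sigma=\tau^2I$. By (\ref{frob}), the expected divergence is at most $CL^{-8}n^2t^{4\sigma+k}/\tau^4=CL^{-8}$.

Suppose finally that $t=n^{-1/k}$. Fix a nonzero smooth function $g$ with compact support in $(0,1)$ and integral zero. With $h=(nL)^{-1/k}$, let
\[
f_v(x)=c\,h^{\sigma-k/2}\prod_{i\in v}g(x_i/h).
\]
For small $c$ this function lies in $\F_v$, by scaling for integer $\sigma$ and by interpolation otherwise. Its norm is of order $h^\sigma$. Its support contains a design point with probability at most $1/L$, which bounds the total variation distance.
\end{proof}

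\end{document}
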